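# The Regret Controlling Algorithm for Learning OOMs Online

Claude

*Autonomous unpublished manuscript*

## Summary

Observable operator models (OOMs) are linear models of stochastic processes that include the hidden Markov models (HMMs). The error controlling algorithm of Zhao and Jaeger learns them online. It is asymptotically correct when the process is stationary and ergodic, the dimension is known, and the learning equation stays well conditioned. This report strengthens that guarantee to a sharp bound on the total prediction error.

We give a randomized online algorithm that knows only the alphabet size $\ell$. For each fixed process with an $m$-dimensional OOM, its logarithmic loss on $T$ symbols exceeds that of the true process by at most
$$\Big(\frac{(\ell-1)m^2}{2}+o(1)\Big)\log T,$$
almost surely and in expectation. Stationarity, ergodicity and positivity are not assumed. For no $\ell\ge2$ and $m\ge1$ can any predictor lower the constant in expectation. On a state-emission HMM with $k$ states, the same algorithm attains the constant $k(k+\ell-2)/2$.

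At time $s$ the algorithm uses $(\log s)^{f(s)}$ real arithmetic operations and memory cells, where $f$ may tend to infinity arbitrarily slowly. The results are asymptotic, and the $o(1)$ term depends on the process.

## 1 Introduction

Hidden Markov models are a common description of symbol sequences with unbounded memory. Observable operator models [11] replace their nonnegative matrices by real ones. This enlarges the model class and reduces identification to a linear *learning equation*.

Zhao and Jaeger [21] bounded, to first order, the error of the operators estimated from this equation. Their *error controlling* (EC) algorithm controls that bound online, which gives asymptotic correctness for stationary ergodic processes of known dimension. The bound and the algorithm were refined in [22, 23]. Two other lines of work bear on online learning.

- *Methods based on the learning equation* are fast. Hsu, Kakade and Zhang [10] proved finite-sample bounds for HMMs under rank conditions. Balle and Maillard [1] treated a single mixing trajectory, and Wu and Noé [20] proved consistency for nonequilibrium data. Fanizza et al. [5] obtained total variation bounds for general finite-dimensional models from independent samples. These results do not give logarithmic *regret*, that is, logarithmic cumulative excess log loss. Indeed, assigning probability $t^{-1/2}$ to an impossible symbol already costs about $t^{-1/2}$ per step.
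- *Methods from universal coding* have small regret. For regular families, Rissanen [15] showed that $\frac12\log T$ per parameter is unavoidable. Context tree weighting [18] attains this efficiently for tree sources, and Bayesian mixtures attain it for HMMs [12, 6]. Han, Jiang and Wu [9] evaluate an HMM mixture with logarithmic regret in time $T^{O(k^2+k\ell)}$ for $k$ states. Their algorithm whose exponent is independent of $k$ has risk $O(1/\log T)$ per symbol for fixed $k,\ell$.

This report presents the *regret controlling* (RC) algorithm, which attains Rissanen's rate on every finite-dimensional OOM with $T^{1+o(1)}$ operations. It covers processes with forbidden words, periodic behaviour, transients and several ergodic components. To our knowledge, no published algorithm running in almost linear time has logarithmic regret even on all HMMs. In one respect the mixture bounds remain stronger: they are uniform over the model class, whereas ours holds for each fixed process.

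The RC algorithm solves the learning equation and then uses the likelihood to confine the true operators to a small ellipsoid. It covers the ellipsoid by a short list of predictors and mixes them. Refining a pilot estimate by the likelihood is a classical idea, going back to Fisher and Le Cam. The difficulty here is that the Fisher information may be infinite, and nearby operators may produce negative "probabilities". The sharp constant comes from a packing bound that allows for both.

Section 2 collects facts about OOMs and states the main theorem. Section 3 derives the algorithm, and Section 4 proves the packing bound. Section 5 completes the proof of the theorem and gives the lower bound. Section 6 concludes.

## 2 OOMs and Their Prediction Error

The alphabet is $O=\{1,\dots,\ell\}$ with $\ell\ge2$. The letters $u,v,b$ denote words, and $\varepsilon$ is the empty word. An $m$-dimensional OOM of a process $(Y_s)_{s\ge1}$ with law $P$ consists of matrices $\tau_a\in\mathbb R^{m\times m}$ and a vector $\boldsymbol w_0$ such that
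$$P(v)=\mathbf 1^{\mathsf T}\tau_v\boldsymbol w_0,\qquad \tau_{a_1\cdots a_j}:=\tau_{a_j}\cdots\tau_{a_1}.$$
Here $P(v)$ is the probability that the process begins with $v$. An HMM with $k$ states has an OOM of dimension $k$.

Constants $C$ and $\rho<1$ may change from line to line. They may depend on the process, but never on time.

### 2.1 Basic Facts about OOMs

**The state space.** For a finite signed measure $\mu$ on $O^{\mathbb N}$, define $(\tau_a\mu)(v)=\mu(av)$. Let $\mathcal M$ be the span of all the measures $\tau_uP$, and let $\mathcal S$ be the set of probability measures in $\mathcal M$.

An $m$-dimensional OOM gives $\dim\mathcal M\le m$. We call $\dim\mathcal M$ the *dimension* of $P$ and denote it by $m$ in this subsection. The conditional law of the future given any finite past lies in $\mathcal S$. In the total variation norm,
$$\sum_a\|\tau_a\mu\|_1=\|\mu\|_1. \tag{2.1}$$

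The operator $\tau=\sum_a\tau_a$ discards the first symbol. With $A=(I+\tau)/2$, the operator $A^j$ discards a $\mathrm{Binomial}(j,\frac12)$ number of symbols.

**Proposition 1**

1. *There are finitely many distinct stationary ergodic laws $P_i\in\mathcal S$, each of dimension at most $m$, and a mixture $\bar P$ of them such that $\|A^jP-\bar P\|_1\le C\rho^j$.*
2. *If $P$ is stationary and ergodic, then $|\mu|\le C\|\mu\|_1P$ for all $\mu\in\mathcal M$, and $\|A^j\mu-P\|_1\le C\rho^j$ for all $\mu\in\mathcal S$.*

*Proof.* By (2.1), $A$ is a contraction whose only eigenvalue of modulus one is $1$. Hence $A^j$ converges exponentially fast to a projection onto the fixed space of $\tau$. Put $\bar P=\lim A^jP\in\mathcal S$.

Let $E$ be a shift-invariant event. Approximate it in $\bar P$-measure by events $E_j$ determined by the first $j$ symbols. Then $\sum_{u\in E_j}\tau_u\bar P$ converges in norm to $\bar P(E\cap\cdot)$, which therefore lies in $\mathcal M$. Disjoint events of positive measure give linearly independent measures. So the invariant $\sigma$-field consists, modulo null sets, of at most $m$ atoms. Conditioning on these gives the $P_i$, and the state space of each is contained in $\mathcal M$.

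If $P$ is stationary, then $\tau_uP\le P$. Expanding $\mu$ in a basis of such measures gives the domination. For $\mu\in\mathcal S$, the limit of $A^j\mu$ is stationary and dominated by $CP$, so ergodicity makes it equal to $P$. ∎

**Forgetting.** The next auxiliary fact lets us predict from a short context. Its proof combines merging of opinions [3] with the exterior-square argument used for quantum trajectories in [2]. For path-mergeable HMMs, compare [17].

**Proposition 2** *There are distributions $\pi(\cdot|u)$ on $O$ such that, for all $\mu\in\mathcal S$ and all $j$,*
$$\sum_{|u|=j}\sum_a|\mu(ua)-\mu(u)\pi(a|u)|\le C\rho^j. \tag{2.2}$$

*Proof.* Choose a basis $\mu_1,\dots,\mu_m\in\mathcal S$, declare it orthonormal, and let $\nu$ be its average. Write $\sigma_1(u)\ge\sigma_2(u)$ for the two largest singular values of $\tau_u$, with $\sigma_2=0$ if $m=1$. Since $\mu_i\le m\nu$, we have $\sigma_1(u)\le C\nu(u)$. Words with $\nu(u)=0$ may thus be ignored. For the others put $\pi(a|u)=\nu(ua)/\nu(u)$.

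With $f_i=d\mu_i/d\nu$, martingale convergence gives
$$\sum_{|u|=j}\Big\|\tau_u\mu_i-\frac{\mu_i(u)}{\nu(u)}\tau_u\nu\Big\|_1=\mathbb E_\nu\big|f_i-\mathbb E_\nu[f_i\mid Y_1,\dots,Y_j]\big|\longrightarrow0.$$
This approximates each $\tau_u$ by an operator of rank one, so $\sum_{|u|=j}\sigma_2(u)\to0$. By the Cauchy–Schwarz inequality,
$$\varphi_j:=\sum_{|u|=j}\sqrt{\sigma_1(u)\sigma_2(u)}\longrightarrow0.$$
As $\sigma_1\sigma_2$ is the norm of the exterior square, $\varphi_{i+j}\le\varphi_i\varphi_j$. Hence $\varphi_j\le C\rho^j$.

Finally, $\mu(ua)\nu(u)-\mu(u)\nu(ua)$ is a fixed alternating form evaluated at $(\tau_u\mu,\tau_u\nu)$. Its absolute value is therefore at most $C\sigma_1(u)\sigma_2(u)$. Dividing by $\nu(u)$ and summing bounds the left side of (2.2) by $C\varphi_j$. ∎

**Coordinates and the learning equation.** Order words by length, and lexicographically within each length. Keep a word $b$ if the functional $\mu\mapsto\mu(b)$ on $\mathcal M$ is independent of those of the earlier words. This yields *basis words* $b_1=\varepsilon,b_2,\dots,b_m$.

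If $b$ depends on earlier words, so does $ab$. Thus the basis is closed under taking suffixes, and its words have length less than $m$. It omits at least one single letter, because $\sum_a\mu(a)=\mu(\varepsilon)$.

We identify $\mu$ with the vector $(\mu(b_i))_i$. Then $\mu(v)=\boldsymbol e_1^{\mathsf T}\tau_v\mu$, and a fixed change of basis turns $\boldsymbol e_1$ into $\mathbf 1$. The tuple $(\tau_a)$ lies in the affine space $\Theta$ defined by
$$\boldsymbol e_i^{\mathsf T}\tau_a=\boldsymbol e_j^{\mathsf T}\quad\text{whenever }ab_i=b_j,\qquad\quad \sum_a\boldsymbol e_1^{\mathsf T}\tau_a=\boldsymbol e_1^{\mathsf T}. \tag{2.3}$$
These conditions determine exactly $m$ of the $\ell m$ rows, so
$$D:=\dim\Theta=(\ell-1)m^2.$$

Let $V=[P(ub_i)]$ and $W_a=[P(uab_i)]$, with rows indexed by $i$ and columns by $|u|\le m$. The spans of $\{\tau_uP:|u|\le j\}$ increase strictly with $j$ until they equal $\mathcal M$, so $V$ has rank $m$. The learning equation is
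$$W_a=\tau_aV,\qquad\text{that is,}\qquad\tau_a=W_aV^\dagger. \tag{2.4}$$

### 2.2 Error Analysis and the Main Theorem

The bound (2.10) of [21] controls $\|\hat\tau_a-\tau_a\|$ by the error of the empirical probability matrices times a condition indicator. We also measure the error of the resulting predictions. An online predictor announces a distribution $\hat p_s$ on $O$ before seeing $Y_s$. Its regret is
$$\mathrm{Reg}_T=\sum_{s=1}^T\log\frac{P(Y_s\mid Y_1\cdots Y_{s-1})}{\hat p_s(Y_s)}.$$

An *operation* is an arithmetic operation, square root or comparison on real numbers, or the drawing of a uniform random number. Fix any nondecreasing unbounded function $\omega$ from the positive integers to themselves with $\omega(s)=O(\log\log s)$. Its values are taken as given.

**Theorem 1** *There is a randomized online predictor, depending only on $\ell$ and $\omega$, that on every input uses at most $(\log s)^{O(\omega(s)^3)}$ operations and memory cells at time $s\ge3$. For each process $P$ with an $m$-dimensional OOM, it has the following properties.*

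1. *With $p=(\ell-1)m^2$,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\le\frac p2\quad\text{almost surely},\qquad\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}_T}{\log T}\le\frac p2. \tag{2.5}$$
2. *If $P$ is generated by a state-emission HMM with $k$ states, with arbitrary transition, emission and initial probabilities, then (2.5) also holds with $p=k(k+\ell-2)$.*
3. *If $P$ is stationary and ergodic, then almost surely the model estimate held at time $s$ eventually has the minimal dimension and is within $s^{-1/2+o(1)}$ of a fixed minimal OOM of $P$.*

Part 3 retains the asymptotic correctness of [21], without a known dimension or a conditioning hypothesis. Parts 1 and 2 are the main result. The constant in part 1 is sharp, by the following instance of Rissanen's bound, proved in Subsection 5.2.

**Proposition 3** *For every $\ell\ge2$ and $m\ge1$ there is a family of stationary ergodic processes of dimension $m$, indexed by a ball in $\mathbb R^D$ with $D=(\ell-1)m^2$, on which every predictor satisfies $\liminf_T\mathbb E\,\mathrm{Reg}_T/\log T\ge D/2$ for almost every index.*

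**A distance that allows negative values.** Put $\operatorname{sq}y=\operatorname{sgn}(y)\sqrt{|y|}$. For real functions $F,G$ on a finite set, define the metric
$$H(F,G)=\|\operatorname{sq}F-\operatorname{sq}G\|_2.$$
On distributions this is the Hellinger distance. Considering equal and opposite signs separately gives
$$\frac{(y-z)^2}{4\max(|y|,|z|)}\le(\operatorname{sq}y-\operatorname{sq}z)^2\le\frac{2(y-z)^2}{|y|+|z|}. \tag{2.6}$$
So the middle term is within a factor $4$ of $\chi(y-z)$, where $\chi(\Delta)=\Delta^2/(|z|+|\Delta|)$. The function $\chi$ increases with $|\Delta|$ and satisfies $\chi(c\Delta)\le\max(c,c^2)\chi(\Delta)$ for $c\ge0$. Consequently,
$$H^2(F,G)\le2\|F-G\|_1, \tag{2.7}$$
$$H^2\Big(\sum_ic_iF_i,\,G\Big)\le16\Big(\sum_i|c_i|\Big)^2\sum_iH^2(F_i,G)\qquad\text{if }\sum_ic_i=1, \tag{2.8}$$
$$H^2\big((1-\delta)G+\delta F,\,G\big)\le16\,\delta\,H^2(F,G)\qquad\text{if }0\le\delta\le1. \tag{2.9}$$

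We also use a form of Chernoff's bound. If $\bar X$ is the average of $M$ independent copies of $X\in[0,\Lambda]$, then
$$\Pr\big(\tfrac12\mathbb EX-y\le\bar X\le2\,\mathbb EX+y\big)\ge1-2e^{-My/\Lambda}. \tag{2.10}$$
It follows from Markov's inequality applied to $e^{\pm M\bar X/\Lambda}$.

## 3 The Regret Controlling Algorithm

Time is divided into epochs $(t,Kt]$, each beginning where the previous one ends. The first value of $t$ is a sufficiently large power of two, depending only on $\omega$. Table 1 lists the parameters.

*Table 1: Parameters of the epoch that starts at time $t$*

| Symbol | Value | Role |
|---|---|---|
| $L$ | least power of two $\ge(\log_2t)^2$ | window length |
| $d$ | $\omega(t/2)$ | largest dimension considered |
| $K$ | $L^d$ | epoch ratio |
| $n$ | $t/L^3$ | batch size |
| $r$ | $L/\sqrt n$ | pilot accuracy |
| $\eta$ | $L^3r^2$ | linearization tolerance |
| $\beta$ | $3L\eta=3L^9/t$ | accuracy of the ellipsoid |
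| $\xi$ | $1/(KL^2t)$ | accuracy of the final list |

Note that $K$ eventually exceeds every fixed power of $L$, while $L^{d^3}=t^{o(1)}$. A quantity is *negligible* if it is $O(t^{-c})$ for every $c$; examples are $e^{-L/C}$ and $\rho^L$. All estimates below are for sufficiently large $t$.

Training for the epoch takes place during $(t/2,t]$. The algorithm repeatedly skips an independent $\mathrm{Binomial}(L,\frac12)$ number of symbols and then reads a *window* of $L$ symbols. A *batch* consists of $n$ successive windows. Training has three steps:

1. Solve the learning equation on the first batch.
2. Use at most $L$ further batches to enclose the true operators in an ellipsoid.
3. Cover the ellipsoid by short lists of predictors.

In the analysis of Subsections 3.1–3.3 we assume that **$P$ is stationary and ergodic of dimension $m$, and that the windows are independent with law $P$ on $O^L$.** Section 5 removes this assumption.

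### 3.1 Solving the Learning Equation

For $|v|\le2d+1$, let $\hat P(v)$ be the fraction of windows in the first batch that begin with $v$. Scan the words $b$ of length at most $d$ in the order of Subsection 2.1. Form the matrix $S$ with rows $(\hat P(ub'))_{|u|\le d}$, where $b'$ runs over $b$ and the words already accepted. Accept $b$ if $SS^{\mathsf T}-n^{-1/2}I$ is positive definite.

Training fails if more than $d$ words are accepted, or if they are not closed under taking suffixes. Otherwise the algorithm uses them as its basis words, which defines its values of $m$, $\Theta$ and $D$. It sets
$$\hat\tau_a=\hat W_a\hat V^\dagger,\qquad\hat{\boldsymbol w}_0=(\hat P(b_i))_i,$$
where $\hat V,\hat W_a$ are formed from $\hat P$.

When $\hat V$ has full row rank, $(\hat\tau_a)$ satisfies (2.3) exactly. Indeed, row $i$ of $\hat W_a$ is row $j$ of $\hat V$ if $ab_i=b_j$, and $\sum_a\hat P(ua)=\hat P(u)$.

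Choose coordinates $\theta\in\mathbb R^D$ on $\Theta$, orthonormal for the Frobenius norm and centred at $(\hat\tau_a)$. Write $\tau_a(\theta)$ for the corresponding operators, and put
$$F_\theta(v)=\boldsymbol e_1^{\mathsf T}\tau_v(\theta)\hat{\boldsymbol w}_0\qquad(v\in O^L).$$
By (2.3), $\sum_vF_\theta(v)=1$ for every $\theta$, although $F_\theta$ may take negative values.

**Proposition 4** *Except with negligible probability, the accepted words are the true basis words, and the true operators have coordinates $\theta^*$ with $|\theta^*|\le r/2$. Moreover, $\hat{\boldsymbol w}_0$ represents a measure $P^*\in\mathcal S$ with $|P^*-P|\le rP$, and $F_{\theta^*}=P^*$ on $O^L$.*

*Proof.* By Hoeffding's inequality, all the frequencies are within $\sqrt{L/n}$ of their means, except with negligible probability.

Suppose the decisions made before $b$ were correct. If $b$ is a basis word, the exact version of $S$ has least singular value bounded below by a positive constant, already on the columns $|u|\le m$. Otherwise its rows are dependent. The empirical matrix differs from the exact one by at most $C\sqrt{\ell^dL/n}=o(n^{-1/4})$. So the decision on $b$ is correct too.

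The map $(V,W_a)\mapsto W_aV^\dagger$ is smooth near the true matrices. Hence $|\theta^*|\le C\sqrt{L/n}\le r/2$. Likewise $\|P^*-P\|_1\le C\sqrt{L/n}$, and Proposition 1(2) gives $|P^*-P|\le rP$. In particular $P^*\ge0$, and its total mass is $\hat P(\varepsilon)=1$. ∎

From now on we condition on a first batch for which these conclusions hold.

**A reference distribution.** We must detect errors on words that the process rarely or never produces. For this we generate synthetic words. Expand $\tau_v(\theta)=\sum_\alpha M_{v,\alpha}\theta^\alpha$ in monomials, and define
$$N(v)=\sum_\alpha L^{-|\alpha|}\|M_{v,\alpha}\|_{\mathrm F},\qquad Z_j=\sum_{|v|=j}N(v),\qquad R_j=N/Z_j\ \text{ on }O^j.$$
Write $Z=Z_L$ and $R=R_L$. If $N(v)=0$, then $P(v)$ and all $F_\theta(v)$ vanish, so we omit such words.

The weight is submultiplicative: $N(uv)\le N(u)N(v)$. To sample from $R_{2j}$, we draw $u,v$ independently from $R_j$ and accept $uv$ with probability $N(uv)/(N(u)N(v))$, repeating until acceptance. Starting from $R_1$, this samples exactly from $R$.

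**Proposition 5** *We have $1\le Z_j\le C$ for $j\le L$. For $|\theta|\le1/(2L)$,*
$$\|\nabla_\theta^iF_\theta(v)\|\le CL^iN(v)\qquad(i=0,1,2). \tag{3.1}$$
*Except with negligible probability, a draw from $R$ needs at most $K$ trials in total.*

*Proof.* The matrix $(\sum_a\hat\tau_a)^j=\sum_{|v|=j}M_{v,0}$ has first row $\boldsymbol e_1^{\mathsf T}$, so $Z_j\ge1$.

Each $\tau_a(\theta)$ is affine in $\theta$, with bounded linear coefficients and constant term $\tau_a+O(r)$. Thus (2.1) gives
$$\sum_{a,\alpha}L^{-|\alpha|}\|M_{a,\alpha}\mu\|_1\le(1+C/L)\|\mu\|_1.$$
Iterating $j\le L$ times and summing over a basis of $\mathcal M$ gives $Z_j\le C$.

A partial derivative of order $i$ of $\theta^\alpha$ is bounded by $|\alpha|^i(2L)^{i-|\alpha|}\le CL^{i-|\alpha|}$. This proves (3.1).

Each trial succeeds with probability $Z_{2j}/Z_j^2\ge1/C$. So $M\ge L$ draws at one level need at most $CM$ draws at the level below, except with probability $e^{-M/4}$. Over the $\log_2L$ levels, even $L$ draws from $R$ need at most $L^C\le K$ trials, except with negligible probability. ∎

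Training uses fewer than $t^2$ draws, and it fails if one of them exceeds $K$ trials. This has negligible probability, so we analyse the sampler without the cutoff.

### 3.2 Enclosing the Operators in an Ellipsoid

Let $\tilde F_\theta=F_0+\langle\nabla F_0,\theta\rangle$ be the linearization of $F_\theta$. It also sums to one. By (3.1),
$$|\tilde F_{\theta^*}-P^*|\le CL^2r^2N\le\eta N. \tag{3.2}$$

Take a fresh batch $U_1,\dots,U_n$ and fresh draws $U'_1,\dots,U'_n$ from $R$. For $|\theta|\le r$, put $G_\theta=(\tilde F_\theta)_++\eta N$ and define the *score*
$$\boldsymbol g(\theta)=\frac1n\sum_{i=1}^n\frac{\nabla F_0(U_i)}{G_\theta(U_i)}+\frac Ln\sum_{i=1}^n\frac{\nabla F_0(U_i')}{N(U_i')}\,\mathbb 1\{\tilde F_\theta(U_i')<0\}.$$
The first sum is a regularized likelihood gradient. The second pushes against negative values.

**Proposition 6** *For each fixed $|\theta|\le r$ we have $|\boldsymbol g(\theta)|\le t$. Except with negligible probability, uniformly in $\theta$,*
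$$\langle\boldsymbol g(\theta),\theta^*-\theta\rangle\ge H^2(G_\theta,P)+\gamma_\theta-2L\eta,\qquad\gamma_\theta:=\sum_v(\tilde F_\theta(v))_-. \tag{3.3}$$

*Proof.* By (3.1), $|\boldsymbol g(\theta)|\le CL/\eta+CL^2\le t$.

Write $G=G_\theta$ and $\gamma=\gamma_\theta$. By (3.2), the function $\langle\nabla F_0,\theta^*-\theta\rangle=\tilde F_{\theta^*}-\tilde F_\theta$ is at least $P^*-G$ everywhere. Where $\tilde F_\theta<0$, it is at least $(\tilde F_\theta)_--\eta N$. Using $y-1\ge\log y$, we obtain
$$\langle\boldsymbol g(\theta),\theta^*-\theta\rangle\ge\frac1n\sum_i\log\frac PG(U_i)+\frac1n\sum_i\log\frac{P^*}P(U_i)+\frac Ln\sum_i\frac{(\tilde F_\theta)_-}N(U_i')-L\eta.$$
Each of the following three bounds fails with probability at most $2e^{-L}$.

- Since $\sum G=1+\gamma+\eta Z$,
$$\mathbb E\prod_i\sqrt{(G/P)(U_i)}=\Big(\sum\sqrt{GP}\Big)^n\le\exp\Big(\frac n2\big[\gamma+\eta Z-H^2(G,P)\big]\Big).$$
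By Markov's inequality, the first term is at least $H^2(G,P)-\gamma-\eta Z-2L/n$. This is the usual likelihood ratio argument; see [19].
- We have $\mathbb E(P/P^*)(U_i)=1+\sum(P-P^*)^2/P^*\le1+2r^2$. By Markov's inequality, the second term is at least $-2r^2-L/n$.
- The variables $((\tilde F_\theta)_-/N)(U'_i)$ lie in $[0,C]$ and have mean $\gamma/Z$. By (2.10), the third term is at least $L\gamma/(2Z)-CL^2/n$.

For large $t$ we have $L/(2Z)\ge2$ and $\eta Z+2r^2+3L/n+CL^2/n\le L\eta$. Adding the bounds proves (3.3). ∎

We feed these scores to the shallow-cut ellipsoid method [8]. It maintains an ellipsoid $\{c+Bx:|x|\le1\}$, starting from $c=0$ and $B=rI$. Its *probes* are the $2D$ points $c\pm B\boldsymbol e_i/(4D)$. One round goes as follows.

**a.** If some probe $\theta$ has $|\theta|>r$, set $\boldsymbol g=-\theta$ and go to **c**.

**b.** Compute the scores of all probes from one fresh batch. If all satisfy $|B^{\mathsf T}\boldsymbol g(\theta)|\le4D\beta$, stop. Otherwise let $\boldsymbol g$ be a score that violates this inequality.

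**c.** With $\boldsymbol h=B^{\mathsf T}\boldsymbol g/|B^{\mathsf T}\boldsymbol g|$, update
$$c^+=c+\frac{B\boldsymbol h}{2D+2},\qquad B^+=B\Big[\frac{2D+1}{2D+2}\boldsymbol h\boldsymbol h^{\mathsf T}+\sqrt{\frac{D^2-1/4}{D^2-1}}\,(I-\boldsymbol h\boldsymbol h^{\mathsf T})\Big].$$
The last term is omitted when $D=1$.

This standard update keeps every point $c+Bx$ with $|x|\le1$ and $\langle\boldsymbol h,x\rangle\ge-1/(2D)$. It multiplies the volume by at most $e^{-1/(8D+8)}$. Training fails if the method has not stopped within $L$ rounds.

For the final ellipsoid, write $F^x=F_{c+Bx}$.

**Proposition 7** *Except with negligible probability, the method stops, and $\theta^*=c+Bx^*$ for some $|x^*|\le1$. There is a number $\kappa=C\beta$ such that, for all $|x|,|y|\le2$,*
$$|F^x|\le CN,\qquad\|\nabla_x^2F^x\|\le\kappa N,\qquad H^2(F^x,F^y)\le\kappa. \tag{3.4}$$
*If $x,x'$ lie in the unit ball and $|x-x'|\le\delta\le1$, then*
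$$H^2(F^x,F^{x'})\le C\delta\kappa. \tag{3.5}$$

*Proof.* Each round uses fresh samples, so we may assume (3.3) at every scored probe.

We claim that the ellipsoid always contains the ball $\mathcal B$ of radius $t^{-2}$ about $\theta^*$. This is true initially. Let $\theta'=c+Bx\in\mathcal B$, and let $\theta$ be the probe that causes a cut. In case **a**, $\langle\boldsymbol g,\theta'-\theta\rangle\ge0$. In case **b**,
$$\langle\boldsymbol g,\theta'-\theta\rangle\ge-2L\eta-1/t\ge-\beta\ge-|B^{\mathsf T}\boldsymbol g|/(4D).$$
In both cases $\langle\boldsymbol h,x\rangle\ge-1/(2D)$, which proves the claim. Comparing volumes shows that the method stops within $O(\log t)<L$ rounds.

At termination all probes have norm at most $r$, so $|c|\le r$ and $\|B\|\le Cr$. Each probe satisfies $\langle\boldsymbol g(\theta),\theta^*-\theta\rangle\le8D\beta$. Hence (3.3) gives $H^2(G_\theta,P)+\gamma_\theta\le C\beta$. Also $\|\tilde F_\theta-G_\theta\|_1=\gamma_\theta+\eta Z$ and $H^2(P,P^*)\le r^2$. By (2.7) and the triangle inequality,
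$$H^2(\tilde F_\theta,P^*)\le C\beta\qquad\text{at every probe.}$$

Every point $c+Bx$ with $|x|\le2$ is an affine combination of the probes with bounded coefficients. By (2.8), the same bound holds there, with a larger $C$. At these points $\|F_\theta-\tilde F_\theta\|_1\le CL^2r^2\le\beta$. This proves the last inequality of (3.4), and the other two follow from (3.1).

For (3.5), put $y=x+(x'-x)/\delta$, so that $|y|\le2$. The Hessian bound gives
$$|F^{x'}-(1-\delta)F^x-\delta F^y|\le\delta\kappa N.$$
Now apply (2.7) and (2.9). ∎

### 3.3 Covering the Ellipsoid

We build one list for general OOMs, indexed by $k=0$, and one for each number $k=1,\dots,d$ of hidden states.

Put $\mathcal V_0=\Theta$ and $p_0=D$. For $k\ge1$, consider the stationary irreducible state-emission HMMs with at most $k$ states whose matrix $V$, formed with the accepted words, has full row rank. Let $\mathcal V_k\subset\Theta$ be the set of their tuples $(W_aV^\dagger)_a$. These tuples are rational functions of the transition and emission probabilities. So $\mathcal V_k$ is semialgebraic, of dimension at most
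$$p_k=k(k-1)+k(\ell-1)=k(k+\ell-2).$$

Let $X_k=\{x:|x|\le1,\ c+Bx\in\mathcal V_k\}$ and $\delta=\sqrt D\,K^{-2}$. Let $\mathcal G_k$ consist of the points of $K^{-2}\mathbb Z^D$ in the unit ball that are within $\delta$ of some point of $X_k$.

By quantifier elimination [16], testing a grid point for membership takes a number of operations bounded in terms of $k,m,\ell$. If a test exceeds $K$ operations, the algorithm abandons that value of $k$. For fixed $k$ this eventually never happens.

Draw $M=K^2t$ fresh words $U'_i$ from $R$. For every pair of grid points in the unit ball, compute
$$\hat\Delta(x,y)=\frac1M\sum_{i=1}^M\frac{\big(\operatorname{sq}F^x(U'_i)-\operatorname{sq}F^y(U'_i)\big)^2}{N(U'_i)}.$$
Greedily select a maximal subset of $\mathcal G_k$ in which all pairs have $\hat\Delta>3\xi$. Each selected point $x$ gives a predictor with contexts $u\in O^{L-1}$:
$$q_x(a|u)=(1-t^{-2})\frac{|F^x(ua)|}{\sum_{a'}|F^x(ua')|}+\frac{t^{-2}}\ell. \tag{3.6}$$
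The fraction is read as $1/\ell$ if its denominator vanishes. These predictors form the list $\mathcal Q_k$.

**Proposition 8** *Let $k=0$, or let $P$ be generated by a stationary irreducible state-emission HMM with at most $k$ states. Let $\pi$ be any kernel satisfying (2.2). Except with negligible probability,*
$$|\mathcal Q_k|\le(KL^{13})^{p_k/2}, \tag{3.7}$$
*and some $q\in\mathcal Q_k$ satisfies*
$$\mathcal E_P(q):=\sum_{|u|=L-1}P(u)\,H^2\big(\pi(\cdot|u),q(\cdot|u)\big)\le C\xi. \tag{3.8}$$

*Proof of (3.8).* The summands of $\hat\Delta(x,y)$ lie in $[0,C]$ and have mean $H^2(F^x,F^y)/Z$. Since $M\xi\ge L$, (2.10) shows that, except with negligible probability, all pairs satisfy
$$\frac{H^2(F^x,F^y)}{2Z}-\xi\le\hat\Delta(x,y)\le\frac{2H^2(F^x,F^y)}Z+\xi. \tag{3.9}$$

By (2.4), $x^*\in X_k$. Rounding its coordinates towards zero gives a point $x'\in\mathcal G_k$ within $\delta$ of $x^*$. The bound in (3.5) satisfies
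$$C\delta\kappa=O(L^9K^{-2}/t)\le\xi/16. \tag{3.10}$$
By maximality, some selected $x$ has $\hat\Delta(x,x')\le3\xi$. Hence $H^2(F^x,P^*)\le C\xi$.

For vectors $y,z$ we have $\big|\,|z|\,y/|y|-z\big|\le2|y-z|$. If $y=0$, this holds with any unit vector in place of $y/|y|$. Apply it to $y=(\sqrt{|F^x(ua)|})_a$ and $z=(\sqrt{P^*(ua)})_a$, and sum over $u$. The smoothing in (3.6) moves a distribution by $O(t^{-2})$ in $H^2$, so
$$\sum_uP^*(u)\,H^2\big(P^*(\cdot|u),q_x(\cdot|u)\big)\le C\xi.$$
By (2.2) for $P^*\in\mathcal S$, we may replace $P^*(\cdot|u)$ by $\pi(\cdot|u)$, at the price of a larger $C$. Finally $P\le2P^*$. ∎

The size bound (3.7) is proved in Section 4.

### 3.4 The Complete Online RC Algorithm

- **Inputs:** the alphabet size $\ell$, the function $\omega$, and the symbol stream.
- **Initialization:** predict uniformly until the first epoch begins.
- **Iteration:** for each epoch $(t,Kt]$, do the following.
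  1. During $(t/2,3t/4]$, carry out Subsections 3.1 and 3.2, making one synthetic draw for each window used in a score.
  2. During $(3t/4,t]$, carry out Subsection 3.3, making $4K^2$ synthetic draws per symbol.
  3. Replace each empty or abandoned list by the uniform predictor alone. If training fails or meets an undefined operation, do this for all lists.
  4. Give each member of $\mathcal Q_k$ the weight $1/((d+1)|\mathcal Q_k|)$. During $(t,Kt]$, predict by the weighted average of all members. After each symbol, multiply each weight by the probability its predictor gave to that symbol, and normalize.

*A remark on the cost.* The batches occupy at most $2L(L+1)n\le t/4$ symbols, so the schedule is feasible. Frequencies, scores and distances are running sums, so no batch is stored.

On every input, $D\le\ell d^2$. Evaluating $N(v)$ involves at most $(L+1)^D$ coefficient matrices, a draw takes at most $K$ trials, and the grid has at most $(3K^2)^D$ points. Each time step therefore needs $L^{O(d^3)}$ operations and memory cells. The parameters of an epoch are used only at times $s>t/2$, when $d\le\omega(s)$ and $L=O(\log^2s)$. This proves the cost bound of Theorem 1.

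## 4 The Packing Bound

The estimate (3.5) alone gives about $(\kappa/\xi)^p$ separated points on a $p$-dimensional set. That would double the constant in Theorem 1. The estimate cannot be improved pointwise, because $H^2$ is linear in the parameter where a probability vanishes.

Nevertheless the packing exponent is $p/2$. The proof changes coordinates by adding the gradient of a convex entropy function. This device is Minty's parametrization [13], and a close relative underlies Dudley's approximation of convex bodies [4].

### 4.1 Packing a Smooth Family

**Proposition 9** *Let $N>0$ be a weight on a finite set. Let $F^x$, for $x\in\mathbb R^D$ with $|x|\le2$, be real functions on that set, of class $C^2$ in $x$. Suppose that $\Lambda\ge1$ and, for all $x,y$,*
$$\sum N\le\Lambda,\qquad|F^x|\le\Lambda N,\qquad\|\nabla^2F^x\|\le\kappa N,\qquad H^2(F^x,F^y)\le\kappa.$$
*Let $\phi$ be a $C^2$ map from $(0,1)^p$ into the unit ball, with first and second derivatives of norm at most $\Lambda$. Let $0<\xi\le\min(\kappa,1)$ and $\Gamma=\log(1+16\Lambda^2/\xi)$.*

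*Then a subset of the image of $\phi$ in which all distinct pairs satisfy $H^2(F^x,F^y)\ge\xi$ has at most $C_{\Lambda,p}(\Gamma\kappa/\xi)^{p/2}$ points.*

*Proof.* Put $\lambda=\xi/(16\Lambda)$, $\psi(y)=\operatorname{sgn}(y)\log(1+|y|/\lambda)$ and $f_x=F^x/N$. Then $|\psi(f_x)|\le\Gamma$. Define
$$J(x,y)=\sum_v(F^x-F^y)\big(\psi(f_x)-\psi(f_y)\big).$$

*Comparison with $H$.* We first show that
$$2H^2(F^x,F^y)-\xi\le J(x,y)\le16\,\Gamma H^2(F^x,F^y). \tag{4.1}$$
For scalars $y,z\in[-\Lambda,\Lambda]$, let $j=(y-z)(\psi(y)-\psi(z))$. By the Cauchy–Schwarz inequality, $\sqrt j\ge|\int_z^y\sqrt{\psi'}|$. Moreover
$$\int_0^y\sqrt{\psi'}=2\operatorname{sgn}(y)\big(\sqrt{|y|+\lambda}-\sqrt\lambda\big),$$
which is within $2\sqrt\lambda$ of $2\operatorname{sq}y$. Therefore $(\operatorname{sq}y-\operatorname{sq}z)^2\le j/2+8\lambda$.

For the other direction, let $M=\max(|y|,|z|)>0$. If $|y-z|\le M/2$, then $\psi'\le2/M$ between $y$ and $z$. Otherwise $|\psi(y)-\psi(z)|\le2\Gamma\le4\Gamma|y-z|/M$. In both cases (2.6) gives
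$$j\le4\Gamma(y-z)^2/M\le16\,\Gamma(\operatorname{sq}y-\operatorname{sq}z)^2.$$
Summing these scalar inequalities with weights $N$ proves (4.1).

*A convex function with bounded gradient.* Let $\Psi'=\psi$ and $\alpha=\Gamma\kappa\Lambda$. Let $\Phi$ be the function
$$x\longmapsto|x|^2+\alpha^{-1}\sum_vN\,\Psi(f_x)$$
minus its first-order Taylor polynomial at $0$.

Both $\langle\nabla F^x,x-y\rangle$ and $\langle\nabla F^y,x-y\rangle$ are within $\frac12\kappa N|x-y|^2$ of $F^x-F^y$. Hence $\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle$ is within $|x-y|^2$ of $2|x-y|^2+J(x,y)/\alpha$. By (4.1),
$$0\le J(x,y)/\alpha\le\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle\le3|x-y|^2+16. \tag{4.2}$$
Thus $\Phi$ is convex, and $0\le\Phi(x)\le\langle\nabla\Phi(x),x\rangle\le28$ for $|x|\le2$. For $|x|\le1$ and any unit vector $\boldsymbol h$,
$$\langle\nabla\Phi(x),\boldsymbol h\rangle\le\Phi(x+\boldsymbol h)-\Phi(x)\le28.$$
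So $|\nabla\Phi|\le28$ on the unit ball.

*The change of coordinates.* For $\zeta\in(0,1)^p$, put
$$z(\zeta)=(28\Lambda+1)\zeta+\nabla(\Phi\circ\phi)(\zeta)\in\mathbb R^p.$$
These vectors are bounded in terms of $\Lambda$ and $p$.

Let $x=\phi(\zeta)$ and $y=\phi(\zeta')$ be distinct points of the separated set. By (4.1), $J(x,y)\ge\xi$. Both $\phi'(\zeta)(\zeta-\zeta')$ and $\phi'(\zeta')(\zeta-\zeta')$ are within $\frac12\Lambda|\zeta-\zeta'|^2$ of $x-y$. So (4.2) and the gradient bound give
$$\langle z(\zeta)-z(\zeta'),\zeta-\zeta'\rangle\ge|\zeta-\zeta'|^2+\xi/\alpha\ge2|\zeta-\zeta'|\sqrt{\xi/\alpha}.$$
Hence $|z(\zeta)-z(\zeta')|\ge2\sqrt{\xi/\alpha}$. A volume comparison in $\mathbb R^p$ finishes the proof. ∎

### 4.2 The Length of the Lists

We use the Yomdin–Gromov parametrization theorem [7], in its form for families [14]:

> For a semialgebraic family of subsets of $[-1,1]^D$, there is a constant $C$ with the following property. Every member of dimension at most $p$ is the union of the images of at most $C$ maps from $(0,1)^p$, each of class $C^2$ with first and second partial derivatives bounded by $1$.

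*Proof of (3.7).* By (3.9) and $Z\ge1$, distinct selected points satisfy $H^2(F^x,F^y)>\xi$. Move each of them to a point of $X_k$ within distance $\delta$. By (3.5), (3.10) and the triangle inequality, the moved points have pairwise $H^2>\xi/4$.

For fixed $k$ and basis words, the sets $X_k$ belong to one semialgebraic family, whose parameter is the invertible affine map from $x$ to $\Theta$. They have dimension at most $p_k$. So $X_k$ is covered by a bounded number of maps as in the parametrization theorem.

By (3.4), Proposition 9 applies to each map, with $\xi/4$ in place of $\xi$. Here $\Gamma\le L$ and $\kappa/\xi=O(KL^{11})$. Therefore
$$|\mathcal Q_k|\le C(KL^{12})^{p_k/2}\le(KL^{13})^{p_k/2}.\qquad∎$$

## 5 The Performance of the RC Algorithm

### 5.1 Proof of Theorem 1

Let $P$ be any process of dimension at most $m$. Take its components $P_i$ from Proposition 1 and its kernel $\pi$ from Proposition 2. The state space of each $P_i$ lies in that of $P$, so this one kernel satisfies (2.2) for every component.

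For part 1, take $k=0$ and $p=(\ell-1)m^2$. For part 2, let $k$ be the number of hidden states and $p=p_k$. In that case $\bar P$ is generated by the same HMM started from a stationary hidden distribution. It is thus a mixture of the ergodic outputs of the closed irreducible classes. By uniqueness of the ergodic decomposition, each $P_i$ is such an output. In both cases Proposition 8 applies to every $P_i$, with exponent at most $p/2$.

**Passing to a single trajectory.** Fix an epoch $(t,Kt]$. Let $Y'$ be the sequence that remains after the first $t/2$ symbols and the first random gap. Its law is $\tau^{t/2}A^LP$, which is within $C\rho^L$ of $\bar P$. Training depends only on the first $t/4$ symbols of $Y'$ and on random numbers independent of $Y'$.

Suppose $Y'$ has law $P_i$. By Proposition 1(2), each window, given the preceding windows and their gaps, has law within $C\rho^L$ of $P_i$. The joint law of all windows is therefore within $Ct\rho^L$ of the product law, a negligible error. So Propositions 4 and 8 hold with $P_i$ in place of $P$.

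Mixing over $i$, we conclude that under the actual law, except with negligible probability,
$$\log\big((d+1)|\mathcal Q_k|\big)\le\frac p2\log K+\frac{13p}2\log L+\log(d+1)=\Big(\frac p2+o(1)\Big)\log K. \tag{5.1}$$
The last step uses $\log K=d\log L$ and $d\to\infty$.

**A good member of the list.** The following choice is made only for the analysis. Fix a word length at which the marginals of the $P_i$ are distinct. Let $\hat\imath$ index the marginal closest to the frequencies of the first batch. Let $q^*\in\mathcal Q_k$ minimize $\mathcal E_{P_{\hat\imath}}$.

If $Y'$ has law $P_i$, then $\hat\imath=i$ except with negligible probability. Hence (3.8) gives $\mathbb E\,\mathcal E_{P_i}(q^*)\le C\xi$.

Let $\Sigma$ be the sum of $H^2(\pi(\cdot|u),q^*(\cdot|u))$ over all subwords $u$ of $Y'$ of length $L-1$ that start at positions in $(t/4,Kt]$. Under $P_i$, condition on the first $t/4$ symbols and on the random numbers used in training. This fixes $q^*$. By Proposition 1(2), each of these subwords then has conditional law at most $CP_i$. Thus
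$$\mathbb E\,\Sigma\le CKt\xi=C/L^2.$$
Since $0\le\Sigma\le2Kt$, the same bound holds under the actual law of $Y'$.

For $s\in(t,Kt]$, the context $u_s=Y_{s-L+1}\cdots Y_{s-1}$ is one of these subwords. Write $P_s=P(\cdot\mid Y_1\cdots Y_{s-1})$ and $q_s^*=q^*(\cdot|u_s)$. Applying (2.2) to the conditional law given $Y_1\cdots Y_{s-L}$ yields $\mathbb E\,H^2(P_s,\pi(\cdot|u_s))\le C\rho^L$. Therefore
$$\sum_{s=t+1}^{Kt}\mathbb E\,H^2(P_s,q^*_s)\le C/L^2.$$

We have $q_s^*\ge t^{-2}/\ell$, and $y\log y-y+1\le C(1+\log^+y)(\sqrt y-1)^2$ for $y\ge0$. Together these give $\mathrm{KL}(P_s\|q_s^*)\le C(\log t)\,H^2(P_s,q_s^*)$. So the expected divergence over the epoch is $O(1/L)$.

In the $j$-th epoch $L\ge j^2$. Taking $q_s^*$ uniform before the first epoch, we obtain
$$\sum_{s=1}^\infty\mathbb E\,\mathrm{KL}(P_s\|q^*_s)<\infty. \tag{5.2}$$

**Summing over epochs.** Each $q^*_s$ is determined before $Y_s$ is seen. Hence
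$$\Pi_T=\prod_{s\le T}\frac{q^*_s(Y_s)}{P_s(Y_s)}$$
is a nonnegative supermartingale, and it converges almost surely. By (5.2), $\mathbb E[-\log\Pi_T]\le C$. Also $\mathbb E\log^+\Pi_T\le1$. Fatou's lemma applied to $(-\log\Pi_T)_+$ shows that the limit is positive. So $-\log\Pi_T$ is bounded almost surely as well as in expectation.

On any initial part of an epoch, the probability assigned by the mixture is at least that assigned by $q^*$ times its initial weight. Consequently
$$\mathrm{Reg}_T\le-\log\Pi_T+\sum_{\text{epochs with }t<T}\log\big((d+1)|\mathcal Q_k|\big).$$

By the Borel–Cantelli lemma, (5.1) almost surely fails only finitely often. Its left side is always $O(d^3\log L)$, so failures also contribute $O(1)$ in expectation. Finally, the epoch ratios telescope:
$$\sum_{\text{epochs with }t<T}\log K\le\log T+O\big((\log\log T)^2\big).$$
This proves parts 1 and 2.

For part 3, the estimate held during $(t,Kt]$ is $((\hat\tau_a),\hat{\boldsymbol w}_0)$. By Proposition 4 and the Borel–Cantelli lemma, it eventually has the true basis words and error $O(r)$. Throughout the epoch, $r=s^{-1/2+o(1)}$. ∎

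### 5.2 Proof of Proposition 3

We construct a regular family of full dimension and then follow Rissanen's argument [15].

**The family.** Start with a deterministic cycle on $m$ states that emits the symbol $1$ once per period and $2$ otherwise. With a uniform initial state, this process has dimension $m$. Replace its operators $\tau_a$ by
$$(1-\lambda)\tau_a+\frac\lambda{\ell m}\mathbf 1\mathbf 1^{\mathsf T}.$$
For small $\lambda>0$, a nonzero $m\times m$ minor of $[P(ub)]$ stays nonzero. We obtain a stationary transition-emission HMM of dimension $m$ with strictly positive operators.

Take its basis words and its space $\Theta$. Let $\varrho$ be the invertible matrix with rows $\mathbf 1^{\mathsf T}\tau_{b_i}$, which converts hidden coordinates into those of Subsection 2.1. For $\theta$ in a small closed ball of $\Theta$ about this model, the matrices $\varrho^{-1}\tau_a(\theta)\varrho$ are positive. By (2.3), their sum has unit column sums. They therefore define a stationary ergodic process $P_\theta$.

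By (2.3) and suffix closure, $\boldsymbol e_1^{\mathsf T}\tau_{b_i}(\theta)=\boldsymbol e_i^{\mathsf T}$. So the probability matrices of $P_\theta$ satisfy $W_a=\tau_a(\theta)V$. If the ball is small, $V$ has full rank throughout it.

The hidden chains mix at a uniform geometric rate, so sliding word frequencies have variance $O(1/T)$. The learning equation thus gives an estimator $\hat\theta_T$ with
$$\inf_\theta P_\theta\big(|\hat\theta_T-\theta|<r_T\big)\longrightarrow1,\qquad r_T=T^{-1/2}\log T.$$

**The bound.** Given a predictor, let $Q$ be the law it assigns to sequences, averaged over its randomness. By Jensen's inequality, $\mathbb E_\theta\mathrm{Reg}_T$ is at least $\mathrm{KL}_T(\theta)$, the divergence of $P_\theta$ from $Q$ on $O^T$.

Fix $0<\gamma<\gamma'<D/2$, and let $E_T=\{\theta:\mathrm{KL}_T(\theta)\le\gamma\log T\}$. Choose a maximal $2r_T$-separated subset of $E_T$. The events $S_\theta=\{|\hat\theta_T-\theta|<r_T\}$ of its points are disjoint. The data processing inequality gives
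$$\mathrm{KL}_T(\theta)\ge P_\theta(S_\theta)\log\frac1{Q(S_\theta)}-\log2.$$
So $Q(S_\theta)\ge T^{-\gamma'}$ for large $T$. The subset therefore has at most $T^{\gamma'}$ points, and $E_T$ has volume $O(T^{\gamma'}r_T^D)$.

These volumes are summable over powers of two. Almost every $\theta$ thus lies in only finitely many of the sets $E_{2^j}$. Since $\mathrm{KL}_T$ is nondecreasing in $T$, we get $\liminf_T\mathrm{KL}_T(\theta)/\log T\ge\gamma$ almost everywhere. Let $\gamma$ increase to $D/2$. ∎

## 6 Conclusion

The EC algorithm showed that the learning equation yields an asymptotically correct online learner. With two further steps, the same equation yields a predictor that attains Rissanen's rate on each finite-dimensional OOM, in almost linear time and with almost polylogarithmic memory. Its predictions are valid distributions even when the estimated operators produce negative values.

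The result concerns asymptotic performance in a real-number cost model. The time at which the estimates take effect depends on the process and may be very large, and we make no claim of practical efficiency. Three questions remain open here: whether the randomization can be removed, whether a fixed power of $\log s$ operations per symbol suffices for the sharp constant, and how much computation a regret bound uniform over all $m$-dimensional OOMs requires.
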